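# Identifying Context-Specific Causal Models with Doubly Logarithmically Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many experiments are needed to single out a CStree within its Markov equivalence class, and whether it helps that CStree interventions may target individual contexts. For DAG models with $N$ parameters, the worst-case answer is $\Theta(\log\log N)$. For CStrees, we show that experiments targeting whole variables need $\Theta(\log N)$, as do context-specific experiments fixed in advance. Adaptively chosen context-specific experiments recover the DAG rate: $\Theta(\log\log N)$ of them are necessary and sufficient. With randomization, this rate is attained in three batches. The proofs rest on a chordal graph on the stages of a CStree, which exists even though the pairs of variables with reversible edges can form an arbitrary graph.

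## 1. Introduction

We consider the design of experiments for categorical variables $X_1,\dots,X_p$ whose causal relations depend on context. A distribution belongs to the model of a directed acyclic graph (DAG) $\mathcal G$ if
$$P(x)=\prod_{v=1}^p P(x_v\mid x_{\mathrm{pa}_{\mathcal G}(v)}).\tag{1}$$
Observations determine $\mathcal G$ only up to Markov equivalence. An experiment changes the factors in (1) for a chosen set of variables, and so orients the edges between that set and its complement.

Let $\omega$ be the size of the largest undirected clique in the essential graph of $\mathcal G$. Then $\lceil\log\omega\rceil$ experiments suffice, they can be fixed in advance, and no deterministic strategy does better in the worst case (Eberhardt, 2008; Hauser and Bühlmann, 2014). Logarithms are to base 2 unless indicated. A clique on $\omega$ variables requires at least $2^\omega-1$ parameters, so DAG models with $N$ parameters need $\Theta(\log\log N)$ experiments in the worst case.

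The CStrees of Duarte and Solus (2021) replace (1) with
$$P(x)=\prod_{v=1}^p\theta_{v,S_v(x)}(x_v),\tag{2}$$
where the *stage* $S_v(x)$ is a context containing $x$ that specifies some of the variables preceding $v$. Their interventions target stages, so a variable may be perturbed in one context and left alone in another. Duarte and Solus study what a given list of such interventions identifies. We ask how much this freedom saves an experimenter who can choose the list.

**Example 1.1.** Let $H$ be a graph with at least two edges, whose vertices represent genes with binary expression levels. Let $X_h$ be a cell type, with one value for each edge of $H$. In cells of type $e=\{u,v\}$, one of the genes $u,v$ regulates the other, and each remaining gene depends on the cell type alone. An unknown order $\sigma$ of the genes gives the direction of regulation.

This is a CStree $T_{H,\sigma}$ with $h$ first. The stages of a gene $v$ are the contexts $\{x_h=e\}$, except that this context is split by the value of $x_u$ when $e=\{u,v\}$ and $u$ precedes $v$. All orders $\sigma$ give the same model.

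If $H$ is complete on $n$ genes, experiments on whole variables must in effect sort the genes, which takes $\log n$ experiments in the worst case. Two context-specific experiments suffice. The first targets $h$ and reveals which genes follow it. In this equivalence class, all but at most one do. The second targets, in cells of each type $e$, one endpoint of $e$ that follows $h$.

In general, no variable is singled out as the context. Contexts may be deeply nested, and the variables defining them may themselves have unknown positions. In this paper we show that an exponential worst-case saving is nevertheless available. The table gives the worst-case number of experiments for deterministic strategies and models with at most $N$ parameters.

| Experiments | DAGs | CStrees |
|---|---|---|
| whole variables, adaptive or not | $\Theta(\log\log N)$ | $\Theta(\log N)$ |
| context-specific, fixed in advance | $\Theta(\log\log N)$ | $\Theta(\log N)$ |
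| context-specific, adaptive | $\Theta(\log\log N)$ | $\Theta(\log\log N)$ |

The upper bounds hold for all CStrees and all state spaces. We also give a randomized strategy that uses three batches and at most $2\log\log N+O(1)$ experiments in expectation. Section 3 develops the required structure of equivalence classes, and Section 4 states the bounds. Proofs are in the appendices.

## 2. Related Work

Counting experiments for DAGs goes back to Eberhardt et al. (2005). The optimal nonadaptive design colors the undirected part of the essential graph and uses one experiment per binary digit of the color (Hauser and Bühlmann, 2014; see also Shanmugam et al., 2015). It relies on that graph being chordal (Andersson et al., 1997).

We borrow two further ideas from this literature. Choo et al. (2022) and Choo and Shiragur (2023) search adaptively using clique separators. Hu et al. (2014) use a random first experiment to shrink the remaining cliques. Neither argument applies directly here, since by Example 1.1 any graph $H$ occurs among the reversible edges of a CStree.

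For context-specific models, Pensar et al. (2015) compare labeled DAGs through the DAGs they induce at each outcome, a device we also use. Görgen and Smith (2018) connect equivalent staged trees by swap and resize operators. Duarte et al. (2021, Corollary 16) show that the reduced form of the maximum likelihood estimator is a complete invariant of a staged tree model. Our Lemma 3.5 combines an interventional version of that invariant with an analogue of the covered edge reversals of Chickering (1995).

Structure learning has been studied for staged trees by Leonelli and Varando (2023) and for CStrees by Rios et al. (2024). Tikka et al. (2019) treat the identification of causal effects from a known context-specific structure. We know of no earlier bounds on the number of experiments needed to identify a CStree.

## 3. Experiments on CStrees

### 3.1 Models and admissible experiments

Let $V=\{1,\dots,p\}$ with $p\ge2$. Variable $v$ takes values in $\{0,\dots,d_v-1\}$ with $d_v\ge2$, and $\mathcal X$ is the set of joint outcomes. All distributions are strictly positive.

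A *context* $S\subseteq\mathcal X$ consists of the outcomes with prescribed values on a set $\mathrm{fix}(S)\subseteq V$. For $v\notin\mathrm{fix}(S)$, put $S^{v=a}=\{x\in S:x_v=a\}$. We write $\mathbf 0_S$ and $\mathbf 1_S$ for the outcomes in $S$ whose unfixed coordinates are all $0$ and all $1$, respectively.

**Definition 3.1.** A *CStree* $T$ consists of an order of $V$ and, for each $v$, a partition $\mathbf s_v$ of $\mathcal X$ into contexts that fix only variables preceding $v$. The pairs $(v,S)$ with $S\in\mathbf s_v$ are its *stages*. Its model $\mathcal M(T)$ is given by (2), with a free probability vector for each stage. Its *dimension* and *context size* are
$$N=\sum_v(d_v-1)|\mathbf s_v|,\qquad \beta=\max_{(v,S)}|\mathrm{fix}(S)|.$$

Note that $p\le N$. Two CStrees are *Markov equivalent* if they have the same model.

Given sets of stages $I_1,\dots,I_k$, the interventional model $\mathcal M(T;I_1,\dots,I_k)$ consists of the tuples $(P^0,\dots,P^k)$ from $\mathcal M(T)$ in which $P^l$ and $P^0$ have the same parameters at every stage outside $I_l$. This is the model of Duarte and Solus. We do not require their completeness condition on the targets.

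An *experiment* is a set $Y\subseteq V\times\mathcal X$, read as the instruction to perturb $v$ at $x$ whenever $(v,x)\in Y$. It is *ordinary* if $Y=Z\times\mathcal X$ for some $Z\subseteq V$. It is *admissible* for a set of CStrees if, for each tree $T$ in the set, it is a union of sets $\{v\}\times S$ with $(v,S)$ a stage of $T$. These stages form the target $I_T(Y)$.

**Definition 3.2.** Let $T^*$ be the true CStree and $\mathcal C_0$ its Markov equivalence class. Given an experiment $Y_k$ admissible for $\mathcal C_{k-1}$, let $\mathcal C_k$ be the set of $T\in\mathcal C_{k-1}$ with
$$\mathcal M\big(T;I_T(Y_1),\dots,I_T(Y_k)\big)=\mathcal M\big(T^*;I_{T^*}(Y_1),\dots,I_{T^*}(Y_k)\big).$$
We call any such $\mathcal C_k$ a *class*. The experiments *identify* $T^*$ if all members of $\mathcal C_k$ have the same stages.

An *adaptive* strategy chooses $Y_k$ knowing $\mathcal C_0,\dots,\mathcal C_{k-1}$. A *batch* is a group of experiments chosen together, all admissible for the class known at that time. A *nonadaptive* strategy uses one batch.

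**Remark 3.3.** Learning the interventional equivalence class after each experiment is the usual large-sample convention. Admissibility prevents the experimenter from using the answer. In particular, the decision to perturb $v$ may depend only on variables already known to precede $v$. Ordinary experiments are always admissible.

### 3.2 Swaps and squares

**Definition 3.4.** Let $i$ immediately precede $j$ in $T$. Call $(S;i,j)$ a *square* if $(i,S)$ is a stage and $(j,S^{i=a})$ is a stage for every $a$. Suppose that every stage of $j$ fixing $i$ arises from a square. The *swap* of $i$ and $j$ exchanges them in the order and, for each square, replaces
$$(i,S),\ \ (j,S^{i=a})\text{ for all }a\qquad\text{by}\qquad (j,S),\ \ (i,S^{j=b})\text{ for all }b.\tag{3}$$
The stages in (3) are the *stages of the square*. The square is *uniform* for an experiment $Y$ if $\{i,j\}\times S$ is contained in $Y$ or disjoint from $Y$.

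A swap may have no squares, in which case it changes only the order.

**Lemma 3.5.**

1. The class $\mathcal C_k$ consists of the trees reachable from $T^*$ by swaps whose squares are uniform for each of $Y_1,\dots,Y_k$.
2. For each $v$, some member of $\mathcal C_k$ has as predecessors of $v$ exactly the variables that precede $v$ in every member.

The squares of these swaps are the *squares of the class*. A pair $\{i,j\}$ is *open* if it has such a square. Thus $T^*$ is identified exactly when no pair is open. By (3), $N$ and $\beta$ are constant on $\mathcal C_0$.

For an outcome $x$, let $\mathrm{pa}_T(v,x)$ be the set of variables fixed by the stage of $v$ containing $x$. These parent sets define the *local DAG* of $T$ at $x$. A swap reverses a covered edge of this DAG if $x$ lies in one of its squares, and otherwise leaves the DAG unchanged. Hence adjacencies and v-structures at $x$ are constant on a class. Moreover,
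$$\text{if an open pair is adjacent at }x,\text{ then }x\text{ lies in a square of that pair.}\tag{4}$$

A class may have exponentially many members, but they are assembled from few stages.

**Lemma 3.6.** The members of $\mathcal C_0$ have at most $N^2$ distinct stages in total.

### 3.3 Components

The following objects play the role of the chain components of an essential graph.

**Definition 3.7.** The *components* of a class $\mathcal C$ are the parts of the finest partition of $V\times\mathcal X$ that keeps each of the following sets within one part:

- $\{v\}\times S$, for a stage $(v,S)$ of a member of $\mathcal C$;
- $\{i,j\}\times S$, for a square $(S;i,j)$ of $\mathcal C$.

For a component $\mathcal K$, put $A_{\mathcal K}(x)=\{v:(v,x)\in\mathcal K\}$.

We say that a stage or square *lies in* the component containing its set. Along a sequence of swaps, the stage of $v$ containing $x$ changes only within a square. Hence any two stages lying in one component are joined by a chain of squares in which consecutive squares share a stage.

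The components of $\mathcal C_k$ refine those of $\mathcal C_{k-1}$, and each is contained in or disjoint from each of $Y_1,\dots,Y_k$. Any union of sets $\mathcal K\cap(\{v\}\times\mathcal X)$ is admissible. *One experiment can therefore target a different set of variables in every component.*

**Proposition 3.8.** Each component $\mathcal K$ of $\mathcal C$ has a context $B$, called its *base*, such that the following hold for all $T\in\mathcal C$ and all $x$.

1. Some stage of $T$ lying in $\mathcal K$ has context $B$.
2. If $v\in A_{\mathcal K}(x)$, then $x\in B$ and
$$\mathrm{fix}(B)\subseteq\mathrm{pa}_T(v,x)\subseteq\mathrm{fix}(B)\cup A_{\mathcal K}(x).$$
3. If $v\in A_{\mathcal K}(x)$, any two of its parents in $A_{\mathcal K}(x)$ are adjacent at $x$.
4. Any two variables of $A_{\mathcal K}(x)$ are joined by a path of pairs that have a square containing $x$.

By part 2, $\mathrm{fix}(B)$ and $A_{\mathcal K}(x)$ are disjoint. The *depth* of $\mathcal C$ is the largest value of $|\mathrm{pa}_T(v,x)\cap A_{\mathcal K}(x)|$ over $T\in\mathcal C$, components $\mathcal K$, and $(v,x)\in\mathcal K$. It is at most $\beta$, and experiments cannot increase it.

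Now fix $T\in\mathcal C$ and a component $\mathcal K$ with base $B$. Define a graph $\Lambda$ on the stages of $T$ lying in $\mathcal K$ as follows. For each such stage $(v,S)$ and each $u\in\mathrm{fix}(S)\setminus\mathrm{fix}(B)$, join $(v,S)$ to the stage of $u$ containing $\mathbf 0_S$.

If $(v,S)$ is a stage of any member of $\mathcal C$ and lies in $\mathcal K$, let $\varphi(v,S)$ be the stage of $v$ in $T$ containing $\mathbf 0_S$.

**Proposition 3.9.** If $\mathcal C$ has depth at most $b$, then $\Lambda$ is chordal and its cliques have at most $b+1$ vertices. Moreover, $\varphi$ maps the stages of each square lying in $\mathcal K$ onto a connected set of vertices of $\Lambda$.

A separator of the single graph $\Lambda$ therefore separates stages in all members of the class at once.

## 4. The Number of Experiments

### 4.1 Upper bounds

**Theorem 4.1.** Let $\mathcal C_0$ be a Markov equivalence class of CStrees on $p$ variables, with dimension $N$ and context size $\beta$. Put $b=\min\{\beta,\lfloor4\log N\rfloor\}$. There is a deterministic adaptive strategy that identifies every $T^*\in\mathcal C_0$ with at most
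$$\lceil\log(b+1)\rceil+\big\lceil\log_{3/2}(2\log p)\big\rceil+2$$
experiments.

For DAGs with at most $\beta$ parents per vertex, the worst case is $\lceil\log(\beta+1)\rceil$. Thus CStrees cost at most an additive $O(\log\log p)$ more.

The strategy first reduces the depth to $b$ with one experiment. It then assigns each open pair to one component. In a component with $M$ assigned pairs, it targets a separator of $\Lambda$ with about $M^{1/3}$ vertices. The resulting untargeted components inherit about $M^{2/3}$ pairs at most, because of the separator. The targeted ones do too, because they involve few variables.

Randomization removes almost all of the adaptivity.

**Theorem 4.2.** There is a randomized strategy that always identifies $T^*$ in three batches. For every $T^*$, it uses at most $2\log\log N+O(1)$ experiments in expectation.

### 4.2 Lower bounds

**Theorem 4.3.**

1. For the class of the complete DAG on $p$ binary variables, where $N=2^p-1$, every deterministic strategy needs at least $\lceil\log p\rceil$ experiments for some $T^*$.
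2. For all large $N$, there is a CStree of context size $2$ and dimension at most $N$ that cannot be identified by fewer than $\frac1{12}\log N-O(1)$ ordinary experiments. The same bound holds for a single batch of context-specific experiments.
3. For every $\beta\ge1$, there is a class of context size $\beta$ for which every deterministic strategy needs at least $\beta$ experiments for some $T^*$.

Part 1 is the classical halving bound, checked for admissible experiments. Part 2 concerns one fixed tree, so it also applies to randomized strategies. Part 3 shows that the DAG bound $\lceil\log(\beta+1)\rceil$ fails for CStrees, so the second term in Theorem 4.1 cannot be replaced by a constant.

**Corollary 4.4.** For CStrees of dimension at most $N$, the worst-case number of experiments needed by a deterministic adaptive strategy lies between
$$\log\log N-O(1)\qquad\text{and}\qquad 2.71\log\log N+O(1).$$
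If the experiments must be ordinary, or the strategy nonadaptive, it is $\Theta(\log N)$.

## 5. Discussion

Measured against model dimension, context-specific structure makes identification exponentially more expensive when experiments act on whole variables. Context-specific interventions remove this penalty, provided that earlier experiments may inform the choice of contexts.

Our results count experiments in the large-sample limit, with any number of targets per experiment. They do not bound sample sizes or computation time. We have not determined the best constant in Corollary 4.4, nor the true dependence on $p$ in Theorem 4.1, since the examples for Theorem 4.3(3) are very large.

It is also natural to ask whether the same rate holds for labeled DAGs and staged trees. The graph $\Lambda$ uses the fact that stages are contexts, so a different construction would be needed.

## Appendix A. Proofs for Section 3

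### Proof of Lemma 3.5

Color each stage by the set $c\subseteq\{1,\dots,k\}$ of experiments targeting it. Call a swap *uniform* if all its squares are uniform for all the experiments, that is, if the stages within each square share a color.

*Uniform swaps stay in $\mathcal C_k$.* On a square $(S;i,j)$, both sides of (3) parameterize an arbitrary positive joint law of $(X_i,X_j)$. If the square is uniform, each experiment either preserves this law or may change it arbitrarily. So the swap preserves the observational model and each successive interventional model.

*An invariant.* In the free abelian group on pairs (context, color), set
$$U_T=\sum_{(v,S)}\Big(\sum_a[S^{v=a},c(v,S)]-[S,c(v,S)]\Big).$$
Uniform swaps preserve $U_T$. We show that the interventional model determines it.

Let $n$ be a positive array indexed by $\{0,\dots,k\}\times\mathcal X$. For a nonempty set $E$ of indices, write $n(E)$ for the sum over $E$, and put $f(E)=n(E)\log n(E)$. A stage of color $c$ has one parameter vector for each $J=\{l\}$ with $l\in c$, and one for $J=\{0,\dots,k\}\setminus c$. The maximum of $\sum_{l,x}n_{l,x}\log P^l(x)$ over the model is therefore
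$$\sum_{(v,S)}\sum_J\Big(\sum_af(J\times S^{v=a})-f(J\times S)\Big).\tag{5}$$

The functions $f(E)$ of $n$ are linearly independent. Indeed, their second derivatives in the all-ones direction are nonzero multiples of $1/n(E)$, and the linear forms $n(E)$ are pairwise nonproportional. So the model determines the coefficients in (5). The terms with $0\in J$ give $U_T$.

*Moving a variable to the end.* Call $v$ *removable* if the part of $U_T$ supported on contexts fixing $v$ is a sum of expressions $\sum_a[R^{v=a},c]$, with repetition allowed. The last variable of $T$ is removable, and these expressions then list exactly its colored stages.

We claim that a removable variable $v$ can be moved to the end by uniform swaps that each involve $v$. We use induction on the number of variables. Let $z\ne v$ be last.

Suppose that a stage $(z,R^{v=a})$ of color $c$ fixes $v$. Then $[(R^{v=a})^{z=0},c]$ occurs in $U_T$. By removability, it also occurs with $a$ replaced by any $a'$. As $z$ is last, every $(z,R^{v=a'})$ is a stage of color $c$. Thus the stages of $z$ fixing $v$ form complete families, indexed by a set $Q$ of pairs $(R,c)$.

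Delete $z$ from $T$. In the part of the invariant fixing $v$, this removes the terms that also fix $z$, and adds $\sum_a[R^{v=a},c]$ for each $(R,c)\in Q$. So $v$ is still removable, and by induction it can be moved to the position just before $z$. There, every $(R,c)\in Q$ is a colored stage of $v$. Hence $v$ and $z$ admit a uniform swap, proving the claim.

*Conclusion.* Let $T,T'\in\mathcal C_k$, so that $U_T=U_{T'}$. Move the last variable of $T'$ to the end of $T$. Its colored stages now agree in the two trees. Deleting it and repeating proves part 1.

For part 2, apply the same procedure to $T'$, moving back only the variables that follow $v$ in $T$, starting with the last. The other variables keep their relative order. In the resulting tree, the predecessors of $v$ are its common predecessors in $T$ and $T'$. Repeat this over all members of the class. $\square$

### Proof of Lemma 3.6

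For a tree $T$, let $\Omega_0$ be the multiset of outcomes $\mathbf 0_{S^{v=a}}$, over all stages $(v,S)$ and all $a\ne0$. It has $N$ elements.

Each side of (3) contributes, once each, the outcomes in $S$ with $(x_i,x_j)\ne(0,0)$ and all other unfixed coordinates zero. So $\Omega_0$ is constant on $\mathcal C_0$. The same holds for the multiset $\Omega_1$ of outcomes $\mathbf 1_{S^{v=a}}$ with $a\ne1$.

Map a stage $(v,S)$ of any member to
$$(\mathbf 0_{S^{v=1}},\mathbf 1_{S^{v=0}})\in\Omega_0\times\Omega_1.$$
This map is injective. The variable $v$ is the only coordinate with values $(1,0)$, and $S$ is given by the coordinates where the two outcomes agree. $\square$

### Proof of Proposition 3.8

Call a subset of $V\times\mathcal X$, together with a base $B$, a *module* of $T$ if it is a union of sets $\{v\}\times S$ over stages of $T$ and satisfies properties 1–4 for $T$. A single stage $(v,S)$ is a module with base $S$.

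Start with the partition into the stages of one member. Follow a walk through $\mathcal C$ that performs every swap of the class. Before each swap, merge modules so that each of its squares lies in one module. We check that the parts remain modules.

*Merging.* Let $(S;i,j)$ be a square of the next swap. Suppose that $(i,S)$ and $(j,S^{i=a})$ lie in different modules, with bases $B_0,B_1$ and variable sets $A_0(x),A_1(x)$, respectively.

Take $x\in S^{i=a}$. The parent $i$ of $j$ is not in $A_1(x)$, so $i\in\mathrm{fix}(B_1)$. No $t\in\mathrm{fix}(S)$ lies in $A_1(x)$. Otherwise property 2 would make $i$ a parent of $t$, whereas $t$ precedes $i$. Hence
$$B_1=S^{i=a}\subseteq S\subseteq B_0.$$

We show that the union is a module with base $B_0$. Property 1 is inherited. Nothing changes at $x\notin B_1$, where $A_1(x)$ is empty. For $x\in B_1$,
$$\mathrm{fix}(B_0)\subseteq\mathrm{fix}(B_1)=\mathrm{pa}_T(i,x)\cup\{i\}\subseteq\mathrm{fix}(B_0)\cup A_0(x),$$
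which gives property 2.

For property 3, a variable in $A_0(x)$ has no parent in $A_1(x)$, since $A_1(x)$ is disjoint from both $A_0(x)$ and $\mathrm{fix}(B_0)$. Now let $v\in A_1(x)$. Its parents in $A_0(x)$ lie in $\mathrm{fix}(B_1)$, so they are adjacent to all of $A_1(x)$. Each of them is $i$ or a parent of $i$, so they are also pairwise adjacent. Its parents in $A_1(x)$ are pairwise adjacent by assumption.

Property 4 holds because the square joins $i\in A_0(x)$ to $j\in A_1(x)$.

*Swapping.* At an outcome in a square, the swap reverses a covered edge whose endpoints lie in one module. This preserves properties 2–4. If a stage with context equal to the base is replaced in (3), it must be $(i,S)$, since the base cannot fix $i$. Then $(j,S)$ takes its place, so property 1 is preserved.

Every merge is required by Definition 3.7, and at the end of the walk all requirements of that definition are met. So the modules are then the components. Continuing the walk to any $T\in\mathcal C$ causes no further merges and changes no base. $\square$

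### Proof of Proposition 3.9

The words "before" and "parent" refer to $T$. We use the following observation twice.

> (∗) Let $S$ be the stage of $v$ in $T$ containing $y$. Suppose that every variable before $v$ with a nonzero value in $y$ is adjacent to $v$ at $y$. Then $\mathbf 0_S$ and $y$ agree on all variables before $v$, so they lie in the same stage of each such variable.

*Chordality.* Let $(v,S)$ be a vertex of $\Lambda$ and put $x=\mathbf 0_S$. Its earlier neighbors are the stages at $x$ of the parents of $v$ in $A_{\mathcal K}(x)$. There are at most $b$ of them.

Let $u$ and $u'$ be two such parents, with $u$ before $u'$. By Proposition 3.8(2) and (3), $u'$ is adjacent at $x$ to every other variable in $\mathrm{fix}(S)$. These include $u$ and all variables before $u'$ that are nonzero in $x$. By (∗), $\Lambda$ joins the stages of $u'$ and $u$ at $x$.

The earlier neighbors of each vertex thus form a clique of size at most $b$. This proves the first assertion.

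*Squares.* Let $(S;i,j)$ lie in $\mathcal K$, with the variables named so that $i$ is before $j$. Put $x=\mathbf 0_S$.

The stage of $i$ in $T$ depends on neither $x_i$ nor $x_j$. So $\varphi$ maps $(i,S)$ and all $(i,S^{j=b})$ to one vertex $s$.

Each stage of $j$ in the square is mapped to the stage of $j$ at some $y\in S$ that differs from $x$ at most in coordinate $i$. Since $y$ lies in the square, $j$ is adjacent at $y$ to $i$ and to all of $\mathrm{fix}(S)$. Hence (∗) applies. Also $i\in A_{\mathcal K}(y)$, so $i\notin\mathrm{fix}(B)$. Thus $\Lambda$ joins this image to the stage of $i$ at $y$, which is $s$. $\square$

## Appendix B. Proofs for Section 4

**Lemma B.1.** There is an ordinary experiment after which the class has depth at most $4\log N$, whichever member of $\mathcal C_0$ is true.

*Proof.* Consider the sets
$$\{v\}\cup\big(\mathrm{fix}(S)\setminus\mathrm{fix}(B)\big),\tag{6}$$
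where $(v,S)$ and $(u,B)$ range over the stages of members of $\mathcal C_0$. By Lemma 3.6 there are at most $N^4$ such sets.

Choose $Z\subseteq V$ uniformly at random. A set with more than $4\log N+1$ elements lies wholly inside or wholly outside $Z$ with probability less than $N^{-4}$. So some $Z$ splits all such sets of the form (6). Perform the experiment $Z\times\mathcal X$.

The variables occurring in a component of the new class lie wholly inside or wholly outside $Z$. By Proposition 3.8(1) and (2), a variable together with its parents in its component forms a set of the form (6). This set is not split, so it has at most $4\log N+1$ elements. $\square$

An *assignment* sends each open pair to one component in which it has a square. Its *load* is the largest number of pairs sent to one component.

**Lemma B.2.** Let $\mathcal C$ have depth at most $b$ and an assignment of load at most $m(b+1)^2$, where $m\ge1$ is real. There is an admissible experiment such that every class that can result from it has an assignment of load at most $m^{2/3}(b+1)^2$.

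*Proof.* Fix $T\in\mathcal C$. We design the experiment separately in each component $\mathcal K$.

For each pair $e$ assigned to $\mathcal K$, consider the outcomes contained in squares of $e$ lying in $\mathcal K$. Choose one, $x^e$, with the fewest nonzero coordinates. By minimality,
$$x^e=\mathbf 0_S\quad\text{for every square }(S;u,v)\text{ of }e\text{ with }x^e\in S.\tag{7}$$
Choose $v\in e$ and place a token on the stage of $v$ in $T$ containing $x^e$. This stage is a vertex of $\Lambda$.

By Proposition 3.9, $\Lambda$ has a tree decomposition with bags of size at most $b+1$. Root it, and put $L=m^{2/3}(b+1)^2$. While more than $L$ tokens remain, take a deepest bag whose subtree contains undiscarded vertices carrying more than $L$ tokens. Add that bag to a set $\Sigma$, and discard all vertices of its subtree.

There are at most $m^{1/3}$ steps. Hence $|\Sigma|\le m^{1/3}(b+1)$, and each connected component of $\Lambda-\Sigma$ carries at most $L$ tokens. Let $Z$ be the set of variables of the stages in $\Sigma$, and target $\mathcal K\cap(Z\times\mathcal X)$.

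Let $\mathcal C'$ be the resulting class. Every pair open in $\mathcal C'$ was open in $\mathcal C$. If $e$ is still open, then by (4) the outcome $x^e$ lies in a square of $e$ in $\mathcal C'$. Assign $e$ to the component $\mathcal K'\subseteq\mathcal K$ in which that square lies.

If $\mathcal K'$ was targeted, all its variables belong to $Z$. It therefore receives at most $|Z|^2\le L$ pairs.

Otherwise none of its variables belongs to $Z$, so $\varphi$ maps its stages outside $\Sigma$. These stages are joined by chains of squares of $\mathcal C'$, which are also squares of $\mathcal C$. By Proposition 3.9, their images lie in one connected component of $\Lambda-\Sigma$. By (7), the token of every pair assigned to $\mathcal K'$ lies on one of these images. So there are again at most $L$ such pairs. $\square$

### Proof of Theorem 4.1

By Lemma B.1, one experiment makes the depth at most $b$. Any assignment has load at most $p^2(b+1)^2$. Apply Lemma B.2 a total of $t=\lceil\log_{3/2}(2\log p)\rceil$ times. Since $p^{2(2/3)^t}\le2$, the load is then at most $2(b+1)^2$.

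A graph with chromatic number $\chi$ has at least $\binom\chi2$ edges. So in each component, the graph of assigned pairs has a proper coloring with $2b+2$ colors. Perform $1+\lceil\log(b+1)\rceil$ further experiments. The $l$-th targets, in each component, the variables whose color has $l$-th binary digit equal to $1$.

For an assigned pair $\{u,v\}$, take $x$ in one of its squares in the assigned component. Some experiment contains exactly one of $(u,x)$ and $(v,x)$. So no square of the pair containing $x$ is uniform for all the experiments. By (4), the pair is no longer open. $\square$

### Proof of Theorem 4.2

*The strategy.* The first batch is the single experiment $Z\times\mathcal X$, with $Z\subseteq V$ uniformly random. Let $\mathcal C'$ be the resulting class.

Let $K(v,x)$ be the set of variables that are adjacent to $v$ at $x$ and precede $v$ in all members of $\mathcal C'$. By Lemma 3.5(2), one member has $\mathrm{pa}(v,x)=K(v,x)$ for all $x$. Call its stages of $v$ the *coarse stages* of $v$. In every member of $\mathcal C'$, each coarse stage is a union of stages of $v$. Put
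$$h(v,x)=|K(v,x)|-|\mathrm{fix}(B)|\ge0,$$
where $B$ is the base of the component of $\mathcal C'$ containing $(v,x)$.

The function $h$ is constant on coarse stages, so its binary digits define admissible experiments. These form the second batch. Let $\mathcal C''$ be the resulting class. Then $h$ is constant on each component of $\mathcal C''$.

For each component $\mathcal K$ of $\mathcal C''$, let $H_{\mathcal K}$ be the graph of pairs having a square in $\mathcal K$. Color each $H_{\mathcal K}$ optimally, and use the binary digits of the colors as the third batch. No square survives, so $T^*$ is identified.

*The effect of the first batch.* Suppose that a context $R$ is a union of stages of $v$ in $T^*$. Let $W(v,R)$ be the set of variables fixed by one of these stages but not by $R$. Such an $R$ is the smallest context containing the stages of $v$ at $\mathbf 0_R$ and $\mathbf 1_R$. So there are at most $N^2$ such pairs $(v,R)$.

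Let $D$ be the maximum of the following numbers:

- (a) $|\mathrm{pa}_{T^*}(v,x)\cap A_{\mathcal K}(x)|$, over components $\mathcal K$ of $\mathcal C'$ and $(v,x)\in\mathcal K$;
- (b) $|W(v,R)|$, over coarse stages $(v,R)$.

By Proposition 3.8(2), the parents counted in (a) are the last parents of $v$ at $x$. If there are more than $k$, then $v$ and the last $k+1$ variables fixed by one of its stages lie on the same side of $Z$.

Each variable counted in (b) is adjacent to $v$ at some outcome and occurs on both sides of $v$ in $\mathcal C'$. It thus forms an open pair with $v$, and lies on the same side of $Z$ as $v$.

A union bound over the stages of $T^*$ and the pairs $(v,R)$ gives
$$\Pr(D>k)\le(N+N^2)2^{-k-1}\le N^22^{-k}.$$
Hence $\mathbb E D\le2\log N+3$. Since $h\le D$ by (a), the second batch has at most $\lceil\log(D+1)\rceil$ experiments.

*The effect of the second batch.* We claim that $K(v,x)\cap A_{\mathcal K}(x)=\emptyset$ whenever $\mathcal K$ is a component of $\mathcal C''$ containing $(v,x)$.

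Suppose that $a$ lies in this intersection. Follow a path from $v$ to $a$ given by Proposition 3.8(4). Since $a\notin K(a,x)$, we find an open pair $\{v',u\}\subseteq A_{\mathcal K}(x)$, adjacent at $x$, with
$$a\in K(v',x),\qquad a\notin K(u,x).$$

We argue in the local DAGs of $\mathcal C'$ at $x$. Both orientations of the edge $uv'$ occur. So $u\ne a$, and this edge belongs to no v-structure. In a member with $u$ before $v'$ we have $a\to v'\leftarrow u$, so $a$ and $u$ are adjacent.

The edge $au$ also occurs in both orientations. Some member has $u$ before $a$ because $a\notin K(u,x)$, and any member with $v'$ before $u$ has $a$ before $u$.

Now take $w\in K(a,x)$, so that $w\ne u$. A member with $u$ before $a$ contains $w\to a\leftarrow u$, so $w$ is adjacent to $u$. A member with $v'$ before $u$ contains $w\to u\leftarrow v'$, so $w$ is adjacent to $v'$. Therefore
$$K(a,x)\cup\{a\}\subseteq K(v',x).$$
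This gives $h(a,x)<h(v',x)$, although $h$ is constant on $\mathcal K$. The claim follows.

By the claim and Proposition 3.8(2), the base of $\mathcal K$ fixes $K(v,x)$ for every $(v,x)\in\mathcal K$. So for each $v$, all such $x$ lie in a single coarse stage $(v,R)$. Every neighbor of $v$ in $H_{\mathcal K}$ that precedes $v$ in $T^*$ then belongs to $W(v,R)$. Greedy coloring along the order of $T^*$ gives $\chi(H_{\mathcal K})\le D+1$.

The strategy thus uses at most $1+2\lceil\log(D+1)\rceil$ experiments. Jensen's inequality completes the proof. $\square$

### Proof of Theorem 4.3

If $v$ is first in some member of a class, its only stage there is $\mathcal X$. Every admissible experiment then targets $v$ everywhere or nowhere. We use this fact in all three parts.

*Part 1.* Every order gives a member of the class. The adversary maintains a set $W$, initially $V$, such that all orders of $W$, followed by one fixed order of $V\setminus W$, remain in the current class.

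The next experiment targets each $v\in W$ everywhere or nowhere. Replace $W$ by the larger of the two resulting parts, and place the other part directly after it. Swaps within the new $W$ are uniform, so the property is maintained. An open pair remains as long as $|W|\ge2$.

*Part 2.* Suk and Tomon (2021) construct, for every $n$, a poset on $n$ elements whose cover graph $H$ has chromatic number $\Omega(n^{1/4})$. Take $n=\lfloor N^{1/3}\rfloor$. Let $T^*=T_{H,\sigma}$ be the tree of Example 1.1, with $\sigma$ a linear extension of the poset. Its dimension is $(n+2)|E(H)|-1\le n^3$.

Exchanging consecutive genes $u,v$ in $\sigma$ is always a swap. It has the single square $(\{x_h=e\};u,v)$ if $e=\{u,v\}$ is an edge of $H$, and no square otherwise. Any two linear extensions are connected by exchanges of consecutive incomparable elements. So they all remain in the class, whatever the experiments.

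After fewer than $\log\chi(H)$ ordinary experiments, the endpoints of some edge of $H$ have been targeted by exactly the same experiments. Some linear extension places these endpoints consecutively. Their swap is uniform and has a square, so $T^*$ is not identified. Finally, $\log\chi(H)\ge\frac1{12}\log N-O(1)$.

Any gene can be moved next to $h$ and then swapped with it. Thus every variable is first in some member of $\mathcal C_0$, and a single batch contains only ordinary experiments.

*Part 3.* Give every variable $d$ states, with $d$ large enough for the finitely many steps below. We construct CStrees $T_t$ of context size $t$ whose classes need at least $t$ experiments, and which satisfy the following property.

> (†) Moving any one variable to the front of the order of $T_t$ gives the order of an equivalent CStree.

Let $T_1$ be the complete DAG on two variables. Suppose that $T_t$ has $n$ variables. By the Hales–Jewett theorem, there is an $r$ such that every two-coloring of $\{1,\dots,n\}^r$ has a monochromatic combinatorial line. Each line has $n$ points, and two distinct lines share at most one point.

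The variables of $T_{t+1}$ are a new first variable $h$, followed by the points in a fixed order. Reserve one value of $X_h$ for each line. In the context $x_h=e$, the points of the line $e$, in their given order, carry a copy of $T_t$. All other stages of the points have the form $\{x_h=a\}$. The context size is $t+1$.

Replacing the copies by equivalent trees does not change the model. So any order of the points, placed after $h$, gives an equivalent CStree provided that its restriction to each line is the order of a tree equivalent to $T_t$. By (†), any point can therefore be moved next to $h$. It can then be swapped with $h$, so $T_{t+1}$ satisfies (†).

It follows that the first experiment is ordinary. Hence it targets all or none of the points of some line $e$. Consider the trees that list:

1. first $h$;
2. then $e$, in the order of any tree equivalent to $T_t$;
3. then the other points in their original order.

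On every other line at most one point has been moved to the front, so these trees exist by (†). Each swap in the class of $T_t$ lifts to a swap between two of them, with its squares in the context $x_h=e$. These swaps are uniform for the first experiment.

Restrict each later experiment to the points of $e$ and the context $x_h=e$. This gives an admissible experiment for the current class of $T_t$. By Lemma 3.5, trees that remain in one class of $T_t$ lift to trees that remain in one class of $T_{t+1}$. A strategy identifying every member of the class of $T_{t+1}$ with $k$ experiments therefore yields one for $T_t$ with $k-1$. Hence $k\ge t+1$. $\square$

### Proof of Corollary 4.4

The adaptive upper bound follows from Theorem 4.1, since $p\le N$ and $1+1/\log(3/2)<2.71$. The lower bounds are Theorem 4.3(1) and (2).

For the remaining upper bound, give the variables distinct binary labels of length $\lceil\log p\rceil$, and use one ordinary experiment per digit. These experiments form a single batch, and no square is uniform for all of them. $\square$
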